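# Predictive Information of Random Planar Curves: SLE and the Percolation Interface

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite polymer, read step by step, is a stationary time series, so it has a predictive information. We calculate this quantity for the two-sided whole-plane Schramm–Loewner evolution $\mathrm{SLE}_\kappa$, parametrized by its natural length. For $0<\kappa<4$, lengthening an observed segment from $T_0$ to $T$ increases its information about the preceding half of the curve by exactly $k\ln(T/T_0)$, where

$$k=\frac{2}{3(8+\kappa)}\left[1+\frac{16}{(4-\kappa)(8-\kappa)}\right].$$

At $\kappa=4$ the increase is infinite. At $\kappa=8/3$, the conjectured scaling limit of the planar self-avoiding walk, $k=13/64$, whereas counting walks suggests $11/32$. For every $\kappa\le4$ the increase equals half the mean mass of an explicit set of Brownian loops. These are theorems about continuum curves, and their lattice counterparts remain conjectures. On the lattice we prove that the sequence of turns of the infinite critical percolation interface on the honeycomb has predictive information $N^{3/7+o(1)}$.

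## 1. Why study the predictability of a curve?

Nemenman (2000) and Bialek, Nemenman and Tishby (2001) proposed to classify stationary processes by their predictive information, the mutual information between a long window and an adjoining half-line. When this information diverges, its divergent part should not depend on microscopic details.

Their physical illustration is a polymer. The number of $N$-step self-avoiding walks is believed to grow as $N^{\gamma-1}z^N$, in the conventional notation. Its logarithm therefore contains a universal term $(\gamma-1)\ln N$. They also leave open how coefficients of divergent predictive information are related to critical exponents.

This invites a question that seems not to have been asked: how much does one half of a critical curve actually know about the other half? The counting exponent is the obvious guess. In the plane we can test this guess exactly, using the continuum curves $\mathrm{SLE}_\kappa$.

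We find that *for $0<\kappa<4$ the predictive information is exactly logarithmic, with a coefficient that is a rational function of $\kappa$*. At the polymer value of $\kappa$ it is smaller than $\gamma-1$, and we identify the missing part. We also find that *the information is half the mean mass of the Brownian loops that join the two pieces of the curve while avoiding the piece between them*, with a proportionality constant that does not depend on $\kappa$.

The coefficient blows up at $\kappa=4$, beyond which the curves touch themselves. For the best known self-touching curve we work directly on the lattice and show that *the critical percolation interface belongs to the power-law class, with exponent $3/7$*.

## 2. A suspicious logarithm

Cut $N$ consecutive steps out of a stationary, doubly infinite self-avoiding walk. Let $P_N$ be their distribution, and let $U_N$ be the uniform distribution on all $\mathcal N(N)$ walks of that length. The block entropy is

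$$S(N)=\ln\mathcal N(N)-D_{\rm KL}(P_N\|U_N).\tag{1}$$

We use natural logarithms throughout.

Counting gives the right coefficient of $\ln N$ only if the last term is $o(\ln N)$, and there is reason to doubt this. A free end of a polymer can be buried deep inside the coil. An end made by cutting must leave a way out for the rest of the chain, and must do so at every scale. Each of the roughly $\ln N$ scales can thus contribute a fixed amount to the Kullback–Leibler divergence.

This argument is only motivation. We will calculate the information without counting, and return to Eq. (1) in Section 6.

## 3. Fundamentals

For a stationary sequence on a finite alphabet, write $S(N)=\mathcal S_0N+S_1(N)$, with $\mathcal S_0$ the entropy rate. The subextensive term $S_1(N)$ is the predictive information. It equals the mutual information between $N$ symbols and all that follow them, or all that precede them. By the chain rule,

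$$S_1(N)-S_1(N_0)=I\big(X_{\le0}\,;\,X_{N_0+1},\dots,X_N\,\big|\,X_1,\dots,X_{N_0}\big).\tag{2}$$

The right side needs no short-distance cutoff, so we use it in the continuum.

Fix $0<\kappa\le4$ and put $d_f=1+\kappa/8$. Let $X:\mathbb R\to\mathbb C$ be the two-sided whole-plane $\mathrm{SLE}_\kappa$ from $\infty$ to $\infty$ through $X(0)=0$. We parametrize it by its $d_f$-dimensional Minkowski content, the analogue of the number of steps. This curve is simple. We call $X(-\infty,0]$ the past and $X[0,\infty)$ the future.

We use the following facts from Zhan (2021, Section 2.2 and Corollary 4.7). They rest on reversibility theorems, including those of Miller and Sheffield (2017).

**(a)** $X$ has stationary increments and is self-similar with index $1/d_f$.

**(b)** The future is a whole-plane $\mathrm{SLE}_\kappa(2)$ from $0$ to $\infty$.

**(c)** Given the future up to a positive, finite stopping time, the past traced outward from $0$ is a radial $\mathrm{SLE}_\kappa(2)$ in the remaining domain. It is aimed at $\infty$, and its force point is the tip of the future.

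**(d)** Given that piece of the future and the entire past, the rest of the future is a chordal $\mathrm{SLE}_\kappa$ to $\infty$ in the remaining domain.

Write $X_J$ for the increments of $X$ within an interval $J$.

**Theorem 1.** *For $0<\kappa<4$ and $0<T_0<T<\infty$,*

$$I\big(X_{(-\infty,0]};X_{[T_0,T]}\,\big|\,X_{[0,T_0]}\big)=k\ln\frac T{T_0},\qquad k=\frac{2}{3(8+\kappa)}\left[1+\frac{16}{(4-\kappa)(8-\kappa)}\right].\tag{3}$$

*For three consecutive intervals $J_1,J_2,J_3$ of positive, finite lengths $T_1,T_2,T_3$,*

$$I(X_{J_1};X_{J_3}\,|\,X_{J_2})=k\ln\frac{(T_1+T_2)(T_2+T_3)}{T_2\,(T_1+T_2+T_3)}.\tag{4}$$

*For $\kappa=4$ the left side of Eq. (3) is infinite.*

Thus for $\kappa<4$ the curve behaves at all scales as a process with $S_1(T)=k\ln T+\text{const}$. Its universal learning curve, the derivative of $S_1$, is $k/T$.

Let $m(J_1,J_3|J_2)$ be the mass of the loops that meet both $X(J_1)$ and $X(J_3)$ and avoid $X(J_2)$, under the Brownian loop measure of Lawler and Werner (2004). Angular brackets denote expectations.

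**Theorem 2.** *For $0<\kappa<4$ and intervals as in Eq. (4),*

$$I(X_{J_1};X_{J_3}\,|\,X_{J_2})=\tfrac12\big\langle m(J_1,J_3|J_2)\big\rangle.\tag{5}$$

*If $J_1$ is a half-line, this holds for all $0<\kappa\le4$.*

## 4. Simple curves: the logarithmic class

### 4.1 Two forecasts

Reparametrize the future as $\eta(t)$, $t\in\mathbb R$, by capacity. This means that the complement of $\eta(-\infty,t]$ is mapped onto the exterior of the unit disc by a conformal map $g_t(\zeta)\sim e^{-t}\zeta$. We work in the lifted coordinate $z=i\ln g_t$, which ranges over the upper half-plane $\mathbb H$. The Loewner equation is then

$$\partial_tz=\cot\frac{z-W_t}{2},$$

where $W_t$ is the image of the tip. Let $V_t$ be the image of the origin, chosen so that $0<W_t-V_t<2\pi$.

For an observer who has not seen the past, fact (b) says that

$$dW_t=\sqrt\kappa\,dB_t+x_t\,dt,\qquad dV_t=-x_t\,dt,\qquad x_t=\cot\frac{W_t-V_t}{2}.\tag{6}$$

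The angle $\theta=W-V$ never reaches $0$ or $2\pi$. It is stationary, with density proportional to $\sin^{8/\kappa}(\theta/2)$. Since $\int_0^\pi\sin^{a-2}=\frac a{a-1}\int_0^\pi\sin^a$ for $a>1$,

$$\langle1+x_t^2\rangle=\frac8{8-\kappa}.\tag{7}$$

Now give the observer the past. Remove all its lifted images from $\mathbb H$, and let $\Omega_t$ be the component that has $W_t$ on its boundary. Let $\phi_t$ map $\Omega_t$ conformally onto $\mathbb H$, taking the end at $i\infty$ to $\infty$. Because the curve is simple, $\phi_t$ extends analytically across the real axis near $W_t$. The quantity

$$A_t=\frac{6-\kappa}{2}\,\frac{\phi_t''(W_t)}{\phi_t'(W_t)}\tag{8}$$

is continuous in $t$, and it does not depend on the affine freedom in $\phi_t$.

We claim that $A_t$ is the drift seen by the informed observer. This is the usual change of coordinates for SLE (cf. Lawler, Schramm and Werner 2003). Normalize the maps $\phi_t$ so that they follow the chordal Loewner flow of the curve in (d). Then

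$$\partial_t\phi_t(z)=\frac{2\phi_t'(W_t)^2}{\phi_t(z)-\phi_t(W_t)}-\phi_t'(z)\cot\frac{z-W_t}{2},$$

which tends to $-3\phi_t''(W_t)$ as $z\to W_t$. By (d), given the past, $\phi_t(W_t)$ is a local martingale with quadratic variation $\kappa\,\phi_t'(W_t)^2dt$. Itô's formula for the inverse map now gives

$$dW_t=\sqrt\kappa\,d\tilde B_t+A_t\,dt,\tag{9}$$

where $\tilde B$ is a Brownian motion for the informed observer.

### 4.2 From drifts to information

Let $L_t$ be the Minkowski content of $\eta(-\infty,t]$. Let $t_0$ and $t_1$ be the stopping times at which it reaches $T_0$ and $T$. Denote the left side of Eq. (3) by $I$. Then

$$I=\frac1{2\kappa}\left\langle\int_{t_0}^{t_1}(A_t-x_t)^2dt\right\rangle.\tag{10}$$

This is the formula of Duncan (1970) and of Kadota, Zakai and Ziv (1971). We check that it applies here without integrability assumptions.

Fix the past, and fix $\eta$ up to $t_0$. Let $P$ be the law of the continuation given both, and let $P'$ be its law given the second alone. Then $I$ is the mean of $D_{\rm KL}(P\|P')$ for the path stopped at $t_1$.

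Stop also at the first time $u_n\ge t_0$ at which $\int_{t_0}^t(A-x)^2$ reaches $n$ or the tip is within $1/n$ of the past. Equation (6) has a unique solution in law, so Girsanov's theorem gives, for the stopped path,

$$\ln\frac{dP}{dP'}=\frac1{\sqrt\kappa}\int_{t_0}^{t_1\wedge u_n}(A-x)\,d\tilde B+\frac1{2\kappa}\int_{t_0}^{t_1\wedge u_n}(A-x)^2dt.$$

The first term has $P$-mean zero. As $n\to\infty$, the divergences increase to the divergence on the σ-field generated by all the stopped paths. The event that $u_n>t_1$ for some $n$ belongs to this σ-field. It has $P$-probability one, because the curve is simple and $A-x$ is continuous. On this event the σ-field agrees with that of the path stopped at $t_1$. Monotone convergence proves Eq. (10), with both sides possibly infinite.

Scale invariance removes the random limits of integration. Let $f_t\ge0$ be any dilation-invariant functional of the curve with the marked point $\eta(t)$. By (a), $(f_t,L_t)$ has the law of $(f_0,e^{d_ft}L_0)$. Tonelli's theorem gives

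$$\left\langle\int_{t_0}^{t_1}f_t\,dt\right\rangle=\left\langle f_0\int_{\mathbb R}\mathbf 1\{T_0<e^{d_ft}L_0\le T\}\,dt\right\rangle=\frac{\langle f_0\rangle}{d_f}\ln\frac T{T_0}.\tag{11}$$

It remains to find the single number $\langle(A_0-x_0)^2\rangle$.

### 4.3 Averaging over the past

Freeze the future at $t=0$ and reveal the past gradually, in its own capacity time $s\ge0$. Let $h_s$ be the lifted Loewner maps of the past and $v_s$ its driving function, with $v_0=V_0$. Put

$$w_s=h_s(W_0),\qquad \xi=\cot\frac{w_s-v_s}{2}.$$

By (c), $dv=\sqrt\kappa\,dB-\xi\,ds$ and $dw=\xi\,ds$, with a new Brownian motion $B$. Hence $w-v$ is again the stationary angle diffusion, and $\xi$ starts at $x_0$.

The first three derivatives of $\cot(\theta/2)$, expressed through its value $\xi$, are

$$-\tfrac12(1+\xi^2),\qquad \tfrac12\xi(1+\xi^2),\qquad -\tfrac14(1+3\xi^2)(1+\xi^2).$$

Their common factor suggests the clock $r=\int_0^s(1+\xi^2)\,ds'$. It is finite for finite $s$, and $r\ge s$. In this clock Itô's formula reads

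$$d\xi_r=\Big(\frac\kappa4-1\Big)\xi_r\,dr+\frac{\sqrt\kappa}{2}\sqrt{1+\xi_r^2}\;dB_r.\tag{12}$$

The coefficients are Lipschitz and $\langle\xi_0^2\rangle<\infty$, so $\xi_r$ is square integrable for every $r$.

Differentiating the Loewner equation at the point $W_0$, we obtain

$$h'=e^{-r/2},\qquad \frac{h''}{h'}=\frac12\int_0^re^{-u/2}\xi_u\,du,\qquad \mathsf Sh=-\frac14\int_0^re^{-u}(1+3\xi_u^2)\,du,\tag{13}$$

where $\mathsf S$ is the Schwarzian derivative.

We now express $A_0$ through $\xi$. Factor $\phi_0$ as $h_s$ followed by a map that removes the unrevealed part of the past. The chain rule gives

$$A_0=\frac{6-\kappa}{2}\,\frac{h_s''}{h_s'}+h_s'\,A^{(s)}.$$

Here $A^{(s)}$ is built from the unrevealed past exactly as $A_0$ is built from the whole past. By the domain Markov property and the stationarity of the angle, $A^{(s)}$ has the law of $A_0$. Since $h_s'\le e^{-s/2}$, the last term tends to zero in probability. Therefore

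$$A_0=\frac{6-\kappa}{4}\int_0^\infty e^{-r/2}\xi_r\,dr.\tag{14}$$

This integral also converges in $L^1$. Indeed, for $\kappa\le4$ the generator of Eq. (12) applied to $\sqrt{1+\xi^2}$ is at most $\kappa/8$, so $\langle|\xi_r|\rangle\le\text{const}+\kappa r/8$. The same bound shows that $e^{-r/2}\xi_r\to0$ in $L^1$.

By Eq. (12), the drift of $e^{-r/2}\xi_r$ is $-\frac{6-\kappa}{4}e^{-r/2}\xi_r$. Integrating and comparing with Eq. (14), we find

$$A_0-x_0=\frac{\sqrt\kappa}{2}\int_0^\infty e^{-r/2}\sqrt{1+\xi_r^2}\;dB_r.\tag{15}$$

The partial integrals form a square-integrable martingale that converges in $L^1$. They are thus conditional expectations of their limit, and their second moments increase to its second moment, finite or not. Hence

$$\langle(A_0-x_0)^2\rangle=\frac\kappa4\langle Q_0\rangle,\qquad Q_0=\int_0^\infty e^{-r}(1+\xi_r^2)\,dr.\tag{16}$$

Equations (10), (11) and (16) together give

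$$I=\frac{\langle Q_0\rangle}{8d_f}\ln\frac T{T_0}.\tag{17}$$

Finally, by Eqs. (7) and (12), the function $y(r)=\langle1+\xi_r^2\rangle$ obeys a closed equation,

$$y'=\Big(\frac{3\kappa}{4}-2\Big)y+2-\frac\kappa2,\qquad y(0)=\frac8{8-\kappa}.$$

At $\kappa=4$ the solution is $y=2e^r$, so $\langle Q_0\rangle=\infty$. For $\kappa<4$ the growth rate $3\kappa/4-2$ is less than one. Multiplying the equation by $e^{-r}$ and integrating, we get

$$\langle Q_0\rangle=\frac{y(0)+2-\kappa/2}{3-3\kappa/4}=\frac23\left[1+\frac{16}{(4-\kappa)(8-\kappa)}\right].\tag{18}$$

Since $8d_f=8+\kappa$, this proves Eq. (3).

To obtain Eq. (4), let $J_0$ be the half-line preceding $J_1$. The chain rule gives

$$I(X_{J_1};X_{J_3}|X_{J_2})=I(X_{J_0\cup J_1};X_{J_3}|X_{J_2})-I(X_{J_0};X_{J_3}|X_{J_1\cup J_2}).\tag{19}$$

By stationarity of the increments, Eq. (3) evaluates both terms on the right. This completes the proof of Theorem 1. ∎

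### 4.4 The same number from Brownian loops

We use a standard formula for the loop measure (Lawler, Schramm and Werner 2003; Lawler and Werner 2004; for the radial setting see Healey and Lawler 2021). Let a simple curve grow in radial capacity time in a simply connected domain. Let $K$ be a hull attached to the boundary, disjoint from the curve and from the target point. The loops in the domain that meet both the curve and $K$ have mass

$$\int\Big[-\frac13\,\mathsf Sh(W_t)+\frac16\big(1-h'(W_t)^2\big)\Big]dt.\tag{20}$$

Here $h$ is the lifted map that removes the image of $K$ at time $t$ and fixes the target. The first term is the familiar chordal expression. The second comes from the coordinate change $\tan(z/2)$, whose Schwarzian is $1/2$.

Apply this in the complement of $\eta(-\infty,t_0]$, to the curve $\eta[t_0,t_1]$ and an initial piece $K$ of the past. By Eq. (13), used at time $t$, the integrand equals

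$$\int_0^re^{-u}\Big[\frac{1+3\xi_u^2}{12}+\frac16\Big]du=\frac14\int_0^re^{-u}(1+\xi_u^2)\,du.$$

As $K$ exhausts the past, this increases to $Q_t/4$, where $Q_t$ is the functional of Eq. (16) at time $t$. So the loops that meet the past and $X[T_0,T]$, and avoid $X[0,T_0]$, have mass $\frac14\int_{t_0}^{t_1}Q_t\,dt$. By Eqs. (11) and (17), its mean is $2I$.

This proves Theorem 2 when $J_1$ is a half-line. For finite $J_1$, note that

$$m(J_0\cup J_1,J_3|J_2)=m(J_1,J_3|J_2)+m(J_0,J_3|J_1\cup J_2),$$

and compare with Eq. (19). ∎

## 5. Beyond simple curves: a power law on the lattice

Color the hexagons of the honeycomb black or white by independent fair coins. The edges between unlike colors form disjoint finite loops, which we orient with black on the left. Fix a directed edge $e_0$, and let $E_R$ be the event that it lies on a loop of diameter at least $R$. Number the edges of this loop $e_n$, $n\in\mathbb Z$, and record whether each turn goes left or right.

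Conditioned on $E_R$, the sequence of turns is stationary. Indeed, moving $e_1$ to $e_0$ is a bijection of $E_R$ that acts piecewise by two fixed lattice symmetries, so it preserves the measure. Let $P_*$ be any subsequential weak limit of $P(\cdot\,|E_R)$ as $R\to\infty$. Under $P_*$ the interface is doubly infinite, and its turns form a stationary binary sequence.

**Theorem 3.** *For every such limit, the predictive information of the turns is $S_1(N)=N^{3/7+o(1)}$.*

Let $\pi_j(a,b)$, for $j=2,4$, be the probability that an annulus with radii $a$ and $b$ is crossed by $j$ monochromatic paths ("arms") of alternating colors. Put $\pi_j(b)=\pi_j(1,b)$, and let $\pi_j=1$ for an empty annulus. We use three known results (Kesten 1987; Smirnov and Werner 2001; see Nolin 2008, Sections 4 and 5).

**(i)** $\pi_2(b)=b^{-1/4+o(1)}$ and $\pi_4(b)=b^{-5/4+o(1)}$.

**(ii)** For $a\le b\le b'$, the probability $\pi_j(a,b')$ is within constant factors of $\pi_j(a,b)\pi_j(b,b')$. Changing a radius by a bounded factor changes $\pi_j$ by a bounded factor.

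**(iii)** At the cost of a constant factor in probability, arms can be required to land in prescribed separated arcs and to continue through a fixed arrangement of macroscopic corridors. Corridors of different colors must be disjoint.

In particular, $P(E_R)$ is within constant factors of $\pi_2(R)$. A long loop is flanked by two arms. Conversely, if both hexagons beside $e_0$ belong to large clusters, the loop encloses one of those clusters. Below, $C$ and $C'$ denote positive constants that may change from line to line.

### 5.1 The entropy counts fresh hexagons

An admissible word $\omega$ of $N$ turns is the same thing as a prescription of colors for the set $H(\omega)$ of hexagons bordering $e_0,\dots,e_N$. Different words are disjoint events, so $\sum_\omega2^{-|H(\omega)|}\le1$. Gibbs' inequality gives

$$S(N)\le\langle|H|\rangle_*\ln2.$$

Given $\omega$, the event $E_R$ still requires two arms between radii $CN$ and $R/4$. By (i) and (ii),

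$$P_*(\omega)\le\frac{C\,2^{-|H(\omega)|}}{\pi_2(N)}\le C'N\,2^{-|H(\omega)|}.$$

Hence $S(N)=\langle|H|\rangle_*\ln2+O(\ln N)$.

Let $F_n$ be the hexagon at which $e_n$ points. Let $\tau_n$ be the least $j\ge1$ such that $e_{n-j}$ borders $F_n$, with $\tau_n=\infty$ if there is none, and write $\tau=\tau_0$. Then

$$|H|=2+\sum_{n=0}^{N-1}\mathbf 1\{\tau_n>n\}.$$

By stationarity its mean is $2+\langle\min(\tau,N)\rangle_*$. Thus $\mathcal S_0=P_*(\tau=\infty)\ln2$, and

$$S_1(N)=\big\langle\min(\tau,N)\,;\,\tau<\infty\big\rangle_*\ln2+O(\ln N).\tag{21}$$

A semicolon restricts an average to the event that follows it.

### 5.2 How long ago was a hexagon last seen?

When $\tau<\infty$, call $e_{-\tau},\dots,e_0$ the excursion. Let $\rho$ be its greatest distance from $F_0$, and put $\rho=\infty$ when $\tau=\infty$. In the Appendix we prove that

$$\langle\tau^p\,;\,b\le\rho<2b\rangle_*\le b^{-1+7p/4+o(1)},\qquad p=0,1,2,\tag{22}$$

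$$\langle\tau\,;\,\rho\le5b\rangle_*\ge b^{3/4-o(1)}.\tag{23}$$

For the upper bound in Theorem 3, sum Eq. (22) over dyadic $b$. Use $p=1$ for $b\le N^{4/7}$, and $p=0$ multiplied by $N$ for larger $b$. Both sums are at most $N^{3/7+o(1)}$.

For the lower bound, take $b=N^{4/7-\epsilon}$ and use $\min(\tau,N)\ge\tau-\tau^2/N$ on the event $\rho\le5b$. By Eqs. (22) and (23), the average in Eq. (21) is at least

$$b^{3/4-o(1)}-b^{5/2+o(1)}/N=N^{3/7-3\epsilon/4-o(1)}.$$

Since $\epsilon>0$ can be arbitrarily small, Theorem 3 follows. ∎

## 6. Is the coefficient a critical exponent?

Equation (3) gives the following values.

| $\kappa$ | Associated lattice curve | $k$ |
|---|---|---|
| $2$ | loop-erased walk (Lawler, Schramm and Werner 2004a) | $7/45$ |
| $8/3$ | self-avoiding walk, conjecturally (Lawler, Schramm and Werner 2004b) | $13/64$ |
| $3$ | critical Ising interface (Chelkak et al. 2014) | $14/55$ |

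To compare these with the usual exponents, introduce the central charge and the $L$-leg dimensions (see Duplantier 2004),

$$c=\frac{(6-\kappa)(3\kappa-8)}{2\kappa},\qquad \Delta_L=\frac{4L^2-(4-\kappa)^2}{8\kappa}.$$

Direct algebra turns Eq. (3) into

$$(1-c)\,d_f\,k=\Delta_2-2\Delta_1-\frac1{8-\kappa}.\tag{24}$$

The last term has a simple meaning. A curve with a free end is described by Eq. (6) without the drift in $W$. By Girsanov's theorem and Eq. (7), the divergence of a cut end from a free end is $\langle x_t^2\rangle/2\kappa=1/[2(8-\kappa)]$ per unit of capacity time. Equation (24) subtracts this once for each end of a segment.

For the polymer, $c=0$ and $(\Delta_2-2\Delta_1)/d_f=11/32$. This is the value of $\gamma-1$ predicted by Nienhuis (1982). Equation (24) becomes

$$\frac{13}{64}=\frac{11}{32}-2\cdot\frac9{128},$$

which is the continuum form of Eq. (1). Our derivation never used $\gamma$, so the agreement is an independent check. It also shows that the predictive coefficient involves a relative entropy rate as well as scaling dimensions.

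Theorem 2 has a known counterpart for fields. For a lattice Gaussian free field, the log-determinant of the covariance on a set is the mass of the random walk loops that visit the set (Le Jan 2011). By inclusion–exclusion, the conditional information among the field values on three *fixed* sets is half the corresponding loop mass. Theorem 2 says that the same expression, averaged over the curve, gives the information carried by the *shapes* of three pieces of an SLE.

The tools used above are largely classical. Revealing one arm while the other is frozen is the commutation idea of Dubédat (2007). Werner (2004) connected Girsanov transforms of SLE with non-intersection exponents. Second moments of derivatives of SLE maps were calculated by Duplantier et al. (2015) in another context. The closest exact information-theoretic result that we know is that of Cho, Healey and Yum (2026), who find the relative entropy of an SLE welding law under a deterministic deformation. That is a different quantity from the information between parts of one curve. Power-law growth of predictive information was seen numerically by Grassberger (1986), and sources have been built to exhibit it (see Dębowski 2023). Theorem 3 finds it, with an exact exponent, in a standard model of statistical mechanics.

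## 7. Discussion

Planar critical curves realize both divergent classes of the predictive information scheme. For $\mathrm{SLE}_\kappa$ with $\kappa<4$, the two halves never meet, and each scale contributes the same finite amount. The percolation interface returns to hexagons that it has already read, and the information is essentially the number of these contacts.

We have not proved that the lattice curves in the table have $S_1(N)\sim k\ln N$. Mutual information is not continuous under weak convergence, so even the known scaling limits do not imply this. We conjecture that it is true. In particular, the conditional entropy of the next step of a doubly infinite planar self-avoiding walk, given the last $N$ steps, should exceed its limit by asymptotically $13/(64N)$ nats.

For lattice curves with $4<\kappa<8$, Section 5 suggests a power law with exponent $(2-\Delta_4)/d_f$. We have proved this only for percolation. The proposed exponent vanishes at $\kappa=4$, exactly where $k$ diverges, and the growth law of lattice models at that point remains open.

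## Appendix: estimates for the excursion

Place the origin at the center of $F_0$. The events in Eqs. (22) and (23) depend on finitely many hexagons. It is therefore enough to prove the bounds under $P(\cdot\,|E_R)$, uniformly for $R$ large compared with $b$.

**Upper bounds.** Suppose that $E_R$ holds and $b\le\rho<2b$. The annulus between a fixed small radius and $b/2$ is crossed twice by the excursion and twice by the rest of the loop. Hence it has four alternating arms. The annulus between $4b$ and $R/4$ has two arms. By independence and (ii), the conditional probability is at most $Cq$, where

$$q=\pi_4(b)/\pi_2(b)=b^{-1+o(1)}.$$

This is Eq. (22) for $p=0$.

If the excursion also contains an edge at position $z$, then two arms run from $z$ to distance $|z|/4$. Delete the band of radii $[|z|/2,2|z|]$ from the four-arm annulus. This costs a constant factor and makes the regions disjoint. The conditional probability is thus at most $Cq\,\pi_2(|z|)$.

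For two edges with $|z|\le|z'|$ and $\delta=|z-z'|$, the bound is $Cq\,\pi_2(|z|)\,\pi_2(\delta)$. There are two cases.

- If $\delta\ge|z|/100$, use two-arm events in the disjoint discs of radius $|z|/400$ about $z$ and $\delta/8$ about $z'$. Delete the bands around both $|z|$ and $|z'|$.
- If $\delta<|z|/100$, use discs of radius $\delta/4$ about both points, and the annulus about $z$ with radii $2\delta$ and $|z|/4$. Delete the band around $|z|$, and apply (ii).

By (i), $\sum_{|z|\le4b}\pi_2(|z|)=b^{7/4+o(1)}$. Summing over one or two edges gives Eq. (22) for $p=1,2$.

**Lower bound.** Let $z$ be any edge within distance $b/100$ of the point $(b,0)$. Color $F_0$ black, and require the following arms in three disjoint regions:

- four arms from the neighbors of $F_0$ to distance $b/10$, black to the left and right, and white up and down;
- two arms from the hexagons beside $z$ to distance $b/10$ from $z$, black to the left and white to the right;
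- two arms from radius $4b$ to radius $2R$, starting on the left (black) and on the right (white).

Join the black arms through corridors along the horizontal axis. This makes a black path from $z$ through $F_0$ to radius $2R$. Join the two white arms of $F_0$ through a corridor that passes around the right of the disc about $z$ and stays within radius $3b$. Attach the other two white arms to it. The black and white corridors are disjoint. By (iii), the resulting event has probability at least

$$C^{-1}\pi_4(b)\,\pi_2(b)\,\pi_2(b,R).$$

On this event one black cluster and one white cluster, both reaching radius $2R$, meet at $z$ and along $F_0$. All edges between two adjacent clusters lie on one loop, since such a loop has one cluster inside it and the other outside. This loop has diameter at least $R$.

The white path around $z$, closed up through $F_0$, is a circuit that surrounds $z$. The loop can cross this circuit only along edges of $F_0$. Following the loop from $z$ in either direction, we therefore reach $F_0$ before leaving the circuit. So $z$ lies on an excursion with $\rho\le5b$, ending at one of the six edges that point at $F_0$.

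Now sum over the order $b^2$ choices of $z$, use the sixfold rotational symmetry, and divide by $P(E_R)\le C\pi_2(R)$. By (i) and (ii),

$$\langle\tau\,;\,\rho\le5b\rangle_*\ge C^{-1}b^2\pi_4(b)=b^{3/4+o(1)},$$

which proves Eq. (23). ∎

## Bibliography

Bialek, W., Nemenman, I., & Tishby, N. (2001). Predictability, complexity, and learning, *Neural Comp.* **13**, 2409–2463.

Chelkak, D., Duminil-Copin, H., Hongler, C., Kemppainen, A., & Smirnov, S. (2014). Convergence of Ising interfaces to Schramm's SLE curves, *C. R. Math.* **352**, 157–161.

Cho, G., Healey, V. O., & Yum, J. (2026). Relative entropy and Kähler geometry of SLE weldings, arXiv:2611.35216.

Dębowski, Ł. (2023). Multiperiodic processes: ergodic sources with a sublinear entropy, arXiv:2302.09049.

Dubédat, J. (2007). Commutation relations for Schramm–Loewner evolutions, *Comm. Pure Appl. Math.* **60**, 1792–1847.

Duncan, T. E. (1970). On the calculation of mutual information, *SIAM J. Appl. Math.* **19**, 215–220.

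Duplantier, B. (2004). Conformal fractal geometry and boundary quantum gravity, *Proc. Sympos. Pure Math.* **72**, Part 2, 365–482.

Duplantier, B., Nguyen, C., Nguyen, N., & Zinsmeister, M. (2015). The coefficient problem and multifractality of whole-plane SLE and LLE, *Ann. Henri Poincaré* **16**, 1311–1395.

Grassberger, P. (1986). Toward a quantitative theory of self-generated complexity, *Int. J. Theor. Phys.* **25**, 907–938.

Healey, V. O., & Lawler, G. F. (2021). $N$-sided radial Schramm–Loewner evolution, *Probab. Theory Relat. Fields* **181**, 451–488.

Kadota, T. T., Zakai, M., & Ziv, J. (1971). Mutual information of the white Gaussian channel with and without feedback, *IEEE Trans. Inf. Theory* **17**, 368–371.

Kesten, H. (1987). Scaling relations for 2D-percolation, *Comm. Math. Phys.* **109**, 109–156.

Lawler, G. F., Schramm, O., & Werner, W. (2003). Conformal restriction: the chordal case, *J. Amer. Math. Soc.* **16**, 917–955.

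Lawler, G. F., Schramm, O., & Werner, W. (2004a). Conformal invariance of planar loop-erased random walks and uniform spanning trees, *Ann. Probab.* **32**, 939–995.

Lawler, G. F., Schramm, O., & Werner, W. (2004b). On the scaling limit of planar self-avoiding walk, *Proc. Sympos. Pure Math.* **72**, Part 2, 339–364.

Lawler, G. F., & Werner, W. (2004). The Brownian loop soup, *Probab. Theory Relat. Fields* **128**, 565–588.

Le Jan, Y. (2011). *Markov Paths, Loops and Fields* (Springer, Berlin).

Miller, J., & Sheffield, S. (2017). Imaginary geometry IV: interior rays, whole-plane reversibility, and space-filling trees, *Probab. Theory Relat. Fields* **169**, 729–869.

Nemenman, I. (2000). *Information Theory and Learning: A Physical Approach*, Ph.D. thesis, Princeton University. arXiv:physics/0009032.

Nienhuis, B. (1982). Exact critical point and critical exponents of O($n$) models in two dimensions, *Phys. Rev. Lett.* **49**, 1062–1065.

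Nolin, P. (2008). Near-critical percolation in two dimensions, *Electron. J. Probab.* **13**, 1562–1623.

Smirnov, S., & Werner, W. (2001). Critical exponents for two-dimensional percolation, *Math. Res. Lett.* **8**, 729–744.

Werner, W. (2004). Girsanov's transformation for SLE($\kappa,\rho$) processes, intersection exponents and hiding exponents, *Ann. Fac. Sci. Toulouse Math.* **13**, 121–147.

Zhan, D. (2021). SLE loop measures, *Probab. Theory Relat. Fields* **179**, 345–406. Numbering follows arXiv:1702.08026.
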